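# Neural Networks Trained by Weight Permutation Have an Exact Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation training fits a network by rearranging its initial weights. Cai, Chen and Qiao proved that one-dimensional ReLU networks trained in this way are universal approximators for two initializations made of pairs $\pm w$. They estimated the rate as $n^{-1/2}$ and asked which initializations are universal. We answer this question for equidistant and uniformly random biases. An explicit function of the sorted weights gives the best uniform error, asymptotically and for every continuous target. This yields a necessary and sufficient condition for universality.

For independent uniform weights and no trainable output scale, universality fails: the error of the best permutation converges in law to $\chi_1^2/48$. For Gaussian weights it tends to zero, but only like $(\log n)^{-1/2}$. With a trainable output scale, we determine the exact rate for every non-affine $C^2$ target under three standard initializations. Pairing random weights gains a factor $n/\log^2 n$ if the target has equal slopes at the two endpoints, and loses the same factor otherwise.

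## 1. Introduction

The universal approximation property (UAP) is usually proved by choosing the weights of a network freely. In permutation training, proposed by Qiu and Suda (2020), the values of the weights are fixed at initialization and only their positions are learned. Whether such a network has the UAP is therefore a property of the initialization.

Cai, Chen and Qiao (2025) proved the UAP for a ReLU network with $2n$ neurons on $[0,1]$. They treated equidistant weights, with or without a trainable linear output layer, and pairwise random weights with that layer. In each case every weight comes with its negative. Their experiments suggest that independent weights also work, although less well, and they leave the characterization of universal initializations open.

This paper determines how far those results extend, both in the initialization and in the rate. The obstruction is that no permutation changes the sum of the weights. This sum is the total change of slope of the network. If it is large, the network must bend sharply somewhere, and the cheapest place to do so is next to the endpoints. We compute this cost and construct permutations that pay nothing more.

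The main findings are the following.

1. The best error is governed by one explicit quantity $\Lambda$. For weights in $[-1,1]$, the UAP without the linear layer holds if and only if $\Lambda\to0$ and the total weight of each sign tends to infinity.
2. Without the linear layer, independent weights from a fixed law of finite variance are universal if and only if the law is centered and unbounded in both directions. For centered laws we find the limit distribution of the error.
3. With the linear layer, the equidistant initialization attains the rate $n^{-2}$ of free training. The two random initializations attain $(\log n/n)^2$ on complementary sets of targets, and only $n^{-1}$ elsewhere.

### 1.1. Related works

The closest work is Cai, Chen and Qiao (2025), whose model we keep. Their rate $n^{-1/2}$ is an $L^2$ estimate for approximating one step function, and they observe it numerically in the uniform norm. To our knowledge, no better rate and no obstruction of the kind studied here has been proved for this model. We use their observation that exchanging the two weights at one location changes the network by an affine function. On the computational side, Myrisiotis (2026) shows that fitting a ReLU network from a prescribed multiset of parameters is NP-hard.

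Our lower bound is a discrete relative of the inequality of Landau (1913), which bounds a first derivative by the function and its second derivative. Our construction uses the one-dimensional case of the rearrangement lemma of Steinitz (1913). It also uses a feedback rule in the spirit of second-order $\Sigma\Delta$ quantization (Daubechies and DeVore, 2003).

Güntürk and Li (2021) applied $\Sigma\Delta$ methods to one-bit networks, with error bounds that deteriorate near the boundary. Graf, Krahmer and Krause-Solberg (2019) showed that a mismatch of sums limits the accuracy of $\Sigma\Delta$ schemes on the circle. In quantization each value can be reused at will. Here the values are arbitrary and each must be used exactly once.

### 1.2. Outline

Section 2 states the results and Section 3 proves them. Section 4 compares them with published experiments. Section 5 discusses their scope, and Section 6 concludes.

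## 2. Notations and main results

### 2.1. Network architecture

Given locations $0\le b_1<\dots<b_n\le1$, let $\phi_k^\pm(x)=(\pm(x-b_k))_+$, where $z_+=\max\{z,0\}$. The network is $\alpha+\gamma F_\theta$, where

$$
F_\theta(x)=\sum_{k=1}^n\big[p_k\phi_k^+(x)+q_k\phi_k^-(x)\big],\qquad \theta=(p_1,q_1,\dots,p_n,q_n).
$$

The vector $\theta$ must be a permutation of the initial weights $W=(w_1,\dots,w_{2n})$. Write $\|\cdot\|$ for the uniform norm on $[0,1]$. The best errors without and with the linear layer are

$$
E_n(f)=\min_\theta\|F_\theta-f\|,\qquad \widetilde E_n(f)=\min_\theta\inf_{\alpha,\gamma\in\mathbb R}\|\alpha+\gamma F_\theta-f\|.
$$

Throughout, the locations are of one of two kinds:

- *equidistant*, with $b_k=(k-1)/(n-1)$;
- *random*, meaning the order statistics of $n$ independent uniform points of $[0,1]$, independent of $W$.

A sequence of initializations has the *UAP without the linear layer* if $E_n(f)\to0$ in probability for every $f\in C([0,1])$. The *UAP with the linear layer* is defined in the same way from $\widetilde E_n$.

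The symbols $O_P$, $o_P$ and $\Rightarrow$ have their usual probabilistic meaning. We write $X_n\asymp a_n$ if both $X_n/a_n$ and $a_n/X_n$ are $O_P(1)$.

### 2.2. Permutation invariants of the weights

Let $P$ be the sum of the positive weights and $-N$ the sum of the negative weights. Put

$$
S=P-N,\qquad M=\min\{P,N\},\qquad A=\max_i|w_i|.
$$

**Definition 2.1.** Suppose that $S\ge0$. Sort the weights as $w_{(1)}\ge\dots\ge w_{(2n)}$ and let $T_j=w_{(1)}+\dots+w_{(j)}$, with $T_0=0$. The *error floor* of $W$ is

$$
\Lambda(W)=\frac1{16n}\sum_{j=0}^{2n}(S-T_j)_+ .
$$

If $S<0$, set $\Lambda(W)=\Lambda(-W)$.

Thus $\Lambda(\gamma W)=|\gamma|\Lambda(W)$, and $\Lambda=0$ for paired weights. For a sequence of initializations we write $S_n,M_n,A_n,\Lambda_n$.

### 2.3. Weight configurations and main theorems

The first two theorems concern deterministic weights, with either kind of locations.

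**Theorem 2.1 (The error floor).** *Suppose that $M_n\to\infty$ and $A_n^2=o(\min\{M_n,n\})$. Let $f\in C([0,1])$. If $\Lambda_n\to\infty$, then $E_n(f)\to\infty$ in probability. If $\Lambda_n$ is bounded, then*

$$
\Lambda_n-o_P(1)\le E_n(f)\le2\Lambda_n+o_P(1).
$$

*If $\Lambda_n$ is bounded and $S_n=o(M_n)$, then*

$$
E_n(f)=\Lambda_n+o_P(1).
$$

**Theorem 2.2 (Characterization of the UAP).** *Let the weights lie in $[-1,1]$.*

1. *The UAP without the linear layer holds if and only if $M_n\to\infty$ and $\Lambda_n\to0$.*
2. *Suppose that $M_n>0$ and $A_n=o(M_n)$. The UAP with the linear layer holds if and only if $\Lambda_n=o(M_n)$.*

The paired initializations of Cai, Chen and Qiao have $\Lambda_n=0$ and $M_n\sim n/2$. Their three theorems therefore follow, and the linear layer is not needed in their random case. Independent weights behave differently.

**Theorem 2.3 (Independent weights).** *Let the weights be independent copies of a variable $w$ with variance $\sigma^2\in(0,\infty)$. Let $Z$ be standard normal.*

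1. *If $\mathbb Ew\ne0$, the UAP fails even with the linear layer.*
2. *If $\mathbb Ew=0$, the UAP holds with the linear layer. Without it, every $f\in C([0,1])$ satisfies*
$$
E_n(f)\Rightarrow\frac{\sigma^2}{16}\left(\frac{(Z_+)^2}{a_+}+\frac{((-Z)_+)^2}{a_-}\right),
$$
*where $a_\pm=\operatorname{ess\,sup}(\pm w)$ and $1/\infty=0$. In particular, $E_n(f)\Rightarrow Z^2/48$ for $w\sim\mathcal U[-1,1]$.*
3. *If $w$ is standard normal and $f\in C^2([0,1])$, then $\sqrt{\log n}\,E_n(f)\Rightarrow Z^2/16$.*

Thus, with uniform weights, even the zero function cannot be approximated. The linear layer restores the UAP, but the obstruction remains visible in the rate. We compare three initializations:

- *equidistant*: equidistant locations and $W=(\pm b_k)_{k=1}^n$;
- *pairwise random*: random locations and $W=(\pm\xi_k)_{k=1}^n$, with independent $\xi_k\sim\mathcal U[0,1]$;
- *totally random*: random locations and $2n$ independent $\mathcal U[-1,1]$ weights.

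**Theorem 2.4 (Exact rates with the linear layer).** *Let $f\in C^2([0,1])$ be non-affine, and put $\Delta=f'(1)-f'(0)$. Then $\widetilde E_n(f)\asymp a_n$, with $a_n$ as follows.*

| Initialization | $\Delta=0$ | $\Delta\ne0$ |
|---|---|---|
| equidistant | $n^{-2}$ | $n^{-2}$ |
| pairwise random | $(\log n/n)^2$ | $n^{-1}$ |
| totally random | $n^{-1}$ | $(\log n/n)^2$ |

*For the equidistant initialization there are also absolute constants $C,n_0$ such that*

$$
\widetilde E_n(f)\le C\big(\omega_2(f,1/n)+n^{-2}\|f\|\big)\qquad\text{for all }f\in C([0,1]),\ n\ge n_0,
$$

*where $\omega_2$ is the second modulus of smoothness.*

### 2.4. Proof ideas

The slope of $F_\theta$ changes by $S$ in total, and by at most $2A$ at each location. The best compromise is a slope $-S/2$ at the left endpoint and $S/2$ at the right one, each removed as fast as possible by the largest weights. For uniform weights, each of these two boundary layers has height about $S^2/(16n)$, and the error is half of this. Since $S$ has order $\sqrt n$, the error has order one.

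The proof has three steps.

1. Bound the error from below by evaluating the network at four points.
2. Store the excess $S$ in two boundary layers.
3. Arrange all remaining weights so that they follow the target.

For the third step we separate the weights into two piles by sign and interleave the piles. Within each block of locations, the number of weights taken from each pile controls the slope. Taking the positive pile first or last controls the value.

## 3. The error of permutation-trained networks

Since $F_{-\theta}=-F_\theta$, we assume $S\ge0$ whenever convenient.

### 3.1. The locations and the excess weights

Put $b_0=0$ and $b_{n+1}=1$. Let $\ell=4$ for equidistant locations and $\ell=\lceil20\log n\rceil$ for random ones. Call the locations *regular* if

$$
\frac{k}{2n}\le b_{i+k}-b_i\le\frac{2k}{n}\qquad\text{for all }k\ge\ell,\ 0\le i\le n+1-k. \tag{1}
$$

Equidistant locations are regular. For random locations and $k\le n$, the difference $b_{i+k}-b_i$ has the law of $b_k$. Chernoff's bound shows that (1) fails for a given $(i,k)$ with probability at most $2e^{-k/6}$. Hence random locations are regular with probability tending to one. All constructions below are made on this event.

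Let $d_1\le\dots\le d_{2n}$ be the distances of the neurons from the boundary. These are the numbers $\min\{b_k,1-b_k\}$, each listed twice. Put $d_0=0$. The $i$-th uniform order statistic has mean $i/(n+1)$ and variance at most $i/n^2$. Therefore

$$
\mathbb E\Big|b_i-\frac in\Big|,\quad \mathbb E\Big|1-b_{n+1-i}-\frac in\Big|,\quad \mathbb E\Big|d_i-\frac i{4n}\Big|\ \le\ \frac{C\sqrt i}{n}. \tag{2}
$$

These bounds are immediate for equidistant locations.

Let $r$ be the least $j\ge0$ with $T_j\ge S$. The sequence $T_j$ is concave and ends at $S$, so $T_j\ge S$ for all $j\ge r$. Define the *excess weights*

$$
v_j=(S-T_{j-1})_+-(S-T_j)_+,\qquad 1\le j\le 2n.
$$

They are nonnegative and nonincreasing. We have $v_j=w_{(j)}$ for $j<r$ and $v_j=0$ for $j>r$, while $0<v_r\le w_{(r)}$ if $r\ge1$. Moreover,

$$
\sum_jv_j=S,\qquad\sum_jjv_j=16n\Lambda. \tag{3}
$$

**Lemma 3.1.** *We have*

$$
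S^2\le32nA\Lambda,\qquad \frac1n\sum_j\sqrt j\,v_j\le4\sqrt{S\Lambda/n}.
$$

*If $M>0$, then also $r\le1+8n\sqrt{\Lambda/M}$.*

*Proof.* We may assume $S>0$. The first bound follows from $16n\Lambda\ge\sum_{j\ge0}(S-jA)_+\ge S^2/(2A)$. The second follows from (3) and the Cauchy–Schwarz inequality. For the third, combine

$$
M=P-S\le P-T_{r-1}\le2nw_{(r)}
\quad\text{with}\quad
16n\Lambda\ge\sum_{j<r}jw_{(j)}\ge\tfrac12(r-1)^2w_{(r)}. \qquad\square
$$

### 3.2. The shuffle construction

All our upper bounds come from the next lemma. It assumes no symmetry or arithmetic structure of the weights.

**Lemma 3.2.** *There are absolute constants $c_0\in(0,1/64]$ and $C_0$ with the following property. Let the locations be regular with $\ell\le c_0n$, and let $y_1<\dots<y_m$ be consecutive locations with $m\ge n/2$. Let $u_1,\dots,u_m$ be real numbers, and put $U=\sum u_i$ and $V=\sum|u_i|$. Suppose that $g\in C^2([0,1])$ and $a>0$ satisfy*

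$$
\max_i|u_i|\le a,\qquad|g'(y_1)|\le a,\qquad|g'(y_m)-U|\le a,\qquad a+\|g''\|\le c_0V.
$$

*Then there is a permutation $\pi$ such that, with $\eta=\max\{y_1,1-y_m\}$,*

$$
\Big\|\sum_{i=1}^mu_{\pi(i)}(\cdot-y_i)_+-g+g(y_1)\Big\|\le C_0\Big(\frac{a^2}V+\frac{V\ell^2}{n^2}\Big)+a\eta+\|g''\|\eta^2 .
$$

*Proof.* Denote the function inside the norm by $e$. The implied constants in this proof are absolute and do not depend on $c_0$.

**a) Prepare two piles.** The hypotheses give $|U|\le2a+\|g''\|\le2c_0V$. Put the positive $u_i$ in one pile and the others in a second pile. Let the piles have $\nu m$ and $(1-\nu)m$ elements, with sums $V^+$ and $-V^-$. Then $V^\pm\in[V/4,3V/4]$, so $0<\nu<1$. The difference $\mu$ of the two pile means satisfies

$$
0<\mu\le2a,\qquad\mu\nu(1-\nu)m=(1-\nu)V^++\nu V^-\in[V/4,3V/4]. \tag{4}
$$

Within a pile, the deviations from its mean lie in $[-a,a]$ and sum to zero. Order the pile by always choosing a deviation of sign opposite to the current partial sum, or any deviation if that sum is zero. All partial sums of deviations then lie in $[-a,a]$.

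We interleave the two piles, keeping these orders. Suppose that $\kappa(i)$ of the first $i$ elements come from the positive pile. The slope of the network on $(y_i,y_{i+1})$ is the sum of those $i$ elements, which is

$$
\frac{Ui}m+\mu\big(\kappa(i)-\nu i\big)+O(a). \tag{5}
$$

**b) Divide the locations into blocks.** Put

$$
J=\big\lfloor c_0\min\{V/a,\,n/\ell\}\big\rfloor\ge1,\qquad\rho=c_0V/J\ge a.
$$

Let $i_j=\lfloor jm/J\rfloor$, $L_j=i_j-i_{j-1}$ and $x_j=y_{i_j}$, where $y_0=y_1$. Block $j$ consists of the positions $i_{j-1}+1,\dots,i_j$. We have

$$
\frac m{2J}\le L_j\le\frac{2m}J,\qquad L_j\ge4\ell,\qquad x_j-x_{j-1}\le\frac4J.
$$

By (4),

$$
H_j:=\mu\nu(1-\nu)L_j\in\Big[\frac V{8J},\frac{2V}J\Big]. \tag{6}
$$

**c) Match the slope at the ends of the blocks.** Define

$$
G_j=g'(x_j)-\Big(1-\frac jJ\Big)g'(y_1)-\frac jJ\big(g'(y_m)-U\big).
$$

Then $G_0=0$, $G_J=U$, $|G_j-g'(x_j)|\le a$ and $|G_j-G_{j-1}|\le4\rho$. Define real numbers $K_j^*$ by

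$$
\frac{Ui_j}m+\mu(K_j^*-\nu i_j)=G_j .
$$

The values $K_0^*=0$ and $K_J^*=\nu m$ are integers. Since $|U|L_j/m\le4\rho$, we have

$$
\mu\,|K_j^*-K_{j-1}^*-\nu L_j|\le8\rho\le H_j .
$$

It follows that $0\le K_j^*-K_{j-1}^*\le L_j$. Put $K_j=\lfloor K_j^*\rfloor$ and $k_j=K_j-K_{j-1}$. Then

$$
0\le k_j\le L_j,\qquad\sum_jk_j=\nu m,\qquad\mu|k_j-\nu L_j|\le10\rho .
$$

Give block $j$ the next $k_j$ elements of the positive pile and the next $L_j-k_j$ elements of the other pile. This uses every element exactly once. For $i=i_{j-1}+t$ with $0\le t<L_j$, formula (5) gives

$$
e'(x)=\mu\big(\kappa(i)-K_{j-1}-\nu t\big)+O(\rho),\qquad x\in(y_i,y_{i+1}). \tag{7}
$$

**d) Steer the value within each block.** Suppose the positive elements come first in block $j$. Then $\kappa(i)-K_{j-1}=\min\{t,k_j\}$, and (7) becomes

$$
e'(x)=\mu\big(\min\{t,\nu L_j\}-\nu t\big)+O(\rho).
$$

The main term is a nonnegative tent function of $t\in[0,L_j]$ with height $H_j$. It is at least $H_j/2$ on an interval of length $L_j/2$, which contains at least $L_j/4\ge\ell$ consecutive integers. By (1), the corresponding cells $(y_i,y_{i+1})$ have total length at least $L_j/(8n)\ge1/(32J)$. Hence

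$$
e(x_j)-e(x_{j-1})\ge\frac V{512J^2}-O\Big(\frac{c_0V}{J^2}\Big)>0
$$

if $c_0$ is small enough.

If the positive elements come last, the main term is $\mu\big((t-(1-\nu)L_j)_+-\nu t\big)$. This is minus a tent of the same height, so $e(x_j)-e(x_{j-1})<0$. For small $c_0$, both choices give $|e'|\le3V/J$. Thus $e$ varies by at most $12V/J^2$ on the block.

Start from $e(x_0)=0$. Put the positive elements first if $e(x_{j-1})\le0$, and last otherwise. By induction, $|e(x_j)|\le12V/J^2$ for every $j$. On $[y_1,y_m]$ we obtain

$$
|e|\le\frac{24V}{J^2}\le C_0\Big(\frac{a^2}V+\frac{V\ell^2}{n^2}\Big).
$$

Outside this interval, $|e'|\le a+\|g''\|\eta$. This gives the two remaining terms. $\square$

Reflecting $x\mapsto1-x$ gives the same result for the functions $(y_i-x)_+$. The slope conditions become $|g'(y_m)|\le a$ and $|g'(y_1)+U|\le a$, and $g(y_m)$ replaces $g(y_1)$.

### 3.3. The four-point lower bound

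For $0\le t\le1/2$, define

$$
D_tf=f(0)-f(t)-f(1-t)+f(1).
$$

This functional vanishes on affine functions. It satisfies $|D_tf|\le2\omega(f,t)\le4\|f\|$, where $\omega$ is the modulus of continuity.

**Lemma 3.3.** *For every permutation $\theta$ and every $s\le2n$,*

$$
D_{d_s}F_\theta\ge\sum_{j=0}^{s-1}(d_{j+1}-d_j)(S-T_j), \tag{8}
$$

*with equality for $s=1$. Put $\Gamma=\frac14\sum_jv_jd_j$. Then*

$$
D_{d_r}F_\theta\ge4\Gamma,\qquad E_n(f)\ge\Gamma-\tfrac12\omega(f,d_r),\qquad\mathbb E|\Gamma-\Lambda|\le C\sqrt{S\Lambda/n}, \tag{9}
$$

*where the expectation is over the locations.*

*Proof.* Direct evaluation gives $D_t\phi_k^\pm=\min\{b_k,1-b_k,t\}$. Let $z_i$ be the weight assigned to the neuron at distance $d_i$. Then

$$
D_{d_s}F_\theta=\sum_iz_i\min\{d_i,d_s\}=\sum_{j=0}^{s-1}(d_{j+1}-d_j)\Big(S-\sum_{i\le j}z_i\Big).
$$

Since $\sum_{i\le j}z_i\le T_j$, this proves (8).

For $j<r$ we have $S-T_j=\sum_{i>j}v_i$. Hence the right side of (8) equals $4\Gamma$ when $s=r$. Applying $D_{d_r}$ to $F_\theta-f$ gives the bound on $E_n(f)$. The last estimate follows from (2), (3) and Lemma 3.1. $\square$

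### 3.4. Proof of Theorem 2.1

**a) The lower bound.** Lemma 3.1 gives $S/n\le\sqrt{32A\Lambda/n}$. If $\Lambda_n\to\infty$, then (9) gives $E_n(f)\ge(1-o_P(1))\Lambda_n-\|f\|$, which proves the first assertion.

From now on, let $\Lambda_n$ be bounded. Since $|E_n(f)-E_n(g)|\le\|f-g\|$, it suffices to treat $f\in C^2$. Put

$$
R_2=\frac{1+A}{\sqrt M}+\frac{(1+A)\ell^2}n+\sqrt{\frac Sn},\qquad R_4=R_2+\frac SM .
$$

The hypotheses give $R_2\to0$, and also $R_4\to0$ if $S_n=o(M_n)$. For $\lambda\in\{2,4\}$ and sufficiently small $R_\lambda$, we prove that

$$
\Lambda-O_P(R_2)\le E_n(f)\le\frac4\lambda\Lambda+O_P(R_\lambda). \tag{10}
$$

This implies the theorem. All constants will depend only on $f$ and on the bound for $\Lambda$. Hence (10) also applies after conditioning on random weights.

Put $\eta=2(r+\ell)/n$. Lemma 3.1 gives

$$
\eta=O\big(M^{-1/2}+\ell/n\big). \tag{11}
$$

Regularity gives $d_r\le\eta$, so the lower bound in (10) follows from (9).

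**b) Build the boundary layers.** Let $k=\lceil r/\lambda\rceil$. For $i=1,\dots,k$, assign

$$
\begin{aligned}
(q_i,\,p_{n+1-i})&=(w_{(2i-1)},\,w_{(2i)})&&\text{if }\lambda=2,\\
(q_i,\,p_{n+1-i},\,p_i,\,q_{n+1-i})&=(w_{(4i-3)},\,w_{(4i-2)},\,w_{(4i-1)},\,w_{(4i)})&&\text{if }\lambda=4.
\end{aligned}
$$

At most four of these weights differ from the corresponding excess weights, and

$$
\sum_{j\le\lambda k}|w_{(j)}-v_j|\le4A. \tag{12}
$$

In the next formulas, count unassigned coefficients as zero. Since $\phi_i^+-\phi_i^-=x-b_i$, the assigned neurons contribute $\Phi_0+\Phi_1+h$, where

$$
\Phi_0=\sum_{i\le k}(p_i+q_i)\phi_i^-,\qquad\Phi_1=\sum_{i>n-k}(p_i+q_i)\phi_i^+,
$$

$$
h(x)=\sum_{i\le k}p_i(x-b_i)+\sum_{i>n-k}q_i(b_i-x).
$$

The functions $\Phi_0$ and $\Phi_1$ are supported in $[0,\eta]$ and $[1-\eta,1]$. By (11) we may assume $\eta<1/4$. If $\lambda=2$, then $h=0$. If $\lambda=4$, then

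$$
h'=\sum_{i\le k}(w_{(4i-1)}-w_{(4i)})\in[0,2A],\qquad\|h\|\le S+4A.
$$

**c) Measure the boundary layers.** For this step only, replace each assigned $w_{(j)}$ by $v_j$. By (12), this changes $\Phi_0+\Phi_1$ by at most $4A\eta$. After the replacement, $0\le\Phi_0\le\Phi_0(0)$ and $0\le\Phi_1\le\Phi_1(1)$.

Each of these two maxima is a sum, over $\lambda/2$ residue classes $s$ modulo $\lambda$, of expressions

$$
\sum_{j\equiv s}v_j\beta_{\lceil j/\lambda\rceil}=\frac1{\lambda n}\sum_{j\equiv s}jv_j+O_P\big(\sqrt{S/n}\big).
$$

Here $\beta_i$ stands for $b_i$ or $1-b_{n+1-i}$, and we used (2) and Lemma 3.1. For $j>\lambda$, monotonicity gives

$$
jv_j\le\frac1\lambda\sum_{j-\lambda<i\le j}(i+\lambda)v_i .
$$

Summing over one residue class and using (3), we get $\sum_{j\equiv s}jv_j\le16n\Lambda/\lambda+O(S)$. Both maxima are therefore at most $8\Lambda/\lambda+O_P(\sqrt{S/n})$. Returning to the actual weights, we conclude that

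$$
\Big\|\Phi_0+\Phi_1-\frac{4\Lambda}\lambda\Big\|\le\frac{4\Lambda}\lambda+O_P(R_2). \tag{13}
$$

**d) Use all remaining weights.** The sum of all $|w_i|$ is $S+2M$. By (12), the remaining weights have a sum in $[-4A,4A]$, and their absolute values sum to $2M+O(A)$.

Sort these weights and deal them alternately into two groups of equal size. Both $w$ and $|w|$ have total variation at most $2A$ along the sorted list. Each group therefore has

$$
|U|\le3A,\qquad V=M+O(A).
$$

One group will fill the free coefficients $p_i$, and the other the free coefficients $q_i$. Each of these two families occupies $n-\lambda k/2\ge n/2$ consecutive locations, reaching to within $\eta$ of both endpoints.

Fix a smooth function $\chi$ that equals $0$ on $[0,1/4]$ and $1$ on $[3/4,1]$. Put

$$
g=f-h-\frac{4\Lambda}\lambda,\qquad g^+=\chi g,\qquad g^-=(1-\chi)g,\qquad a=1+\|f'\|+5A.
$$

The norms $\|(g^\pm)''\|$ are $O(1+A)$ if $\lambda=2$, and $O(1+A+S)$ if $\lambda=4$. In both cases, $a+\|(g^\pm)''\|=O(R_\lambda M)$.

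Lemma 3.2 therefore applies to $g^+$ and the first group, and its reflection applies to $g^-$ and the second group. No additive constant appears, because $g^+$ vanishes on $[0,1/4]$ and $g^-$ vanishes on $[3/4,1]$. Together the two groups approximate $g$ with error

$$
O\Big(\frac{(1+A)^2}M+\frac{M\ell^2}{n^2}+(1+A)\eta+R_\lambda M\eta^2\Big)=O(R_\lambda),
$$

by (11) and $M\le nA$.

**e) Combine the estimates.** Every weight has now been used once, and uniformly on $[0,1]$,

$$
F_\theta-f=\Phi_0+\Phi_1-\frac{4\Lambda}\lambda+O(R_\lambda).
$$

Together with (13), this proves (10). $\square$

### 3.5. Proof of Theorem 2.2

**a) A family of test functions.** For a positive integer $K$, let $f_K(x)=\sin(2\pi Kx)$. We claim that, for arbitrary weights,

$$
\|\alpha+\gamma F_\theta-f_K\|\le\tfrac14\quad\Longrightarrow\quad|\gamma|M\ge4K\ \text{ and }\ \Gamma\le M/K. \tag{14}
$$

Let $t=1/(4K)$. A second difference of $\phi_k^\pm$ with step $t$ lies in $[0,t]$. Hence every such difference of $F_\theta$ lies in $[-Nt,Pt]$. The second differences of $f_K$ centered at $t$ and $3t$ are $-2$ and $2$. Those of $\gamma F_\theta$ are therefore at most $-1$ and at least $1$, respectively. This gives $|\gamma|Mt\ge1$.

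Also, $\|\alpha+\gamma F_\theta\|\le5/4$, so (9) gives $4|\gamma|\Gamma\le5$. This proves (14).

**b) Without the linear layer.** If the UAP holds, then (14) with $\gamma=1$ and arbitrary $K$ gives $M_n\to\infty$. Given $M_n\to\infty$ and $A_n\le1$, Theorem 2.1 applies along every subsequence. It shows that the UAP is equivalent to $\Lambda_n\to0$.

**c) With the linear layer.** If the UAP holds, then (14) gives $\Gamma/M\to0$ in probability. Since $S/n\le2A$, estimate (9) yields

$$
\frac\Lambda M\le o_P(1)+O_P\Big(\sqrt{\frac AM\cdot\frac\Lambda M}\Big).
$$

As $A/M\to0$, this forces $\Lambda/M\to0$.

Conversely, suppose that $\Lambda/M\to0$, and take $\gamma=(M\max\{A,\Lambda\})^{-1/2}$. Then $\gamma M\to\infty$, $\gamma A\to0$ and $\gamma\Lambda\to0$. Part 1 applies to the weights $\gamma W$. $\square$

### 3.6. Proof of Theorem 2.3

**a) Nonzero mean.** We may assume $\mathbb Ew>0$. The law of large numbers gives $S\asymp n$, $M=O_P(n)$ and $\sum w_i^2\asymp n$, with deterministic limiting constants. Since $T_j\le(j\sum w_i^2)^{1/2}$, there is $c>0$ such that $T_j\le S/2$ for all $j\le cn$, with probability tending to one.

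By (9), both $\Lambda$ and $\Gamma$ then exceed a fixed multiple of $n$ with probability tending to one. For a large fixed $K$, (14) gives $\Pr(\widetilde E_n(f_K)\ge1/4)\to1$.

**b) Zero mean.** Finite variance gives

$$
A=o_P(\sqrt n),\qquad M/n\to\mathbb E|w|,\qquad S/\sqrt{2n}\Rightarrow\sigma Z .
$$

Consider the event $S\ge0$. If at least $S/c+1$ weights are at least $c>0$, then

$$
16n\Lambda\le\sum_{j\ge0}(S-cj)_+\le\frac{S^2}{2c}+S. \tag{15}
$$

For each fixed $c\in(0,a_+)$, this condition fails with probability tending to zero. If $a_+<\infty$, then $T_j\le ja_+$ gives $16n\Lambda\ge S^2/(2a_+)$. Letting $c\uparrow a_+$, and treating $S<0$ symmetrically, we obtain

$$
\Lambda=\frac1{32n}\Big(\frac{(S_+)^2}{a_+}+\frac{((-S)_+)^2}{a_-}\Big)+o_P(1).
$$

Thus $\Lambda=O_P(1)$ and $R_4=o_P(1)$. Estimate (10) gives $E_n(f)=\Lambda+o_P(1)$ for $f\in C^2$, and by density for all continuous $f$. This is the stated limit law.

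For the rescaled weights $n^{-1/2}W$, both $\Lambda$ and $R_2$ tend to zero in probability. Hence (10) also gives the UAP with the linear layer.

**c) Gaussian weights.** Here $A=O_P(\sqrt{\log n})$, so $R_4=O_P(n^{-1/4})$. By (10), it suffices to prove

$$
\sqrt{\log n}\,\Lambda=\frac{S^2}{32n}+o_P(1). \tag{16}
$$

By symmetry, consider $S\ge0$, and fix $\epsilon\in(0,1)$. For fixed $z>0$, the number of weights above $z\sqrt{\log n}$ is binomial with mean $n^{1-z^2/2+o(1)}$.

For $z=1-\epsilon$ the exponent exceeds $1/2$. Hence (15) applies with $c=(1-\epsilon)\sqrt{\log n}$, except on an event of vanishing probability.

For $z=1+\epsilon$ the exponent is below $1/2$, so the weights above this level have sum $Y=o_P(\sqrt n)$. Then $T_j\le Y+(1+\epsilon)j\sqrt{\log n}$ for all $j$, which gives

$$
16n\Lambda\ge\frac{((S-Y)_+)^2}{2(1+\epsilon)\sqrt{\log n}}.
$$

Letting $\epsilon\downarrow0$ proves (16). $\square$

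### 3.7. Proof of Theorem 2.4

To reach second-order rates, we first group the weights into pairs with small sums. We then shuffle the pairs as units. Call the absolute difference of the two entries of a pair its *width*.

Since $\widetilde E_n(cf)=|c|\widetilde E_n(f)$, we assume for the upper bounds that $\|f'\|+\|f''\|\le1$ and $\Delta\ge0$.

**Lemma 3.4.** *Let the locations be regular with $\ell\le c_0n$, and let the weights lie in $[-1,1]$. Split the weights into $n$ pairs and fix $\gamma\ne0$. Let $u_i$ be $\gamma$ times the sum of pair $i$. Put $U=\sum_{i\ge2}u_i$ and $V=\sum_{i\ge2}|u_i|$. Suppose that $V\ge3/c_0$ and that, for some $a\in(0,1/2]$:*

1. *$|u_i|\le a$ for $i\ge2$, and $|U-\Delta|\le a$;*
2. *the widths of pairs $2,\dots,n$, sorted increasingly and preceded by $0$, have consecutive differences at most $a/|\gamma|$;*
3. *the larger entries of these pairs sum to at least $1+1/|\gamma|$, and the smaller entries sum to at most $-1-1/|\gamma|$.*

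*Then*

$$
\widetilde E_n(f)\le C\Big(\frac{a^2}V+\frac{V\ell^2}{n^2}\Big)+|u_1|\,b_1 .
$$

*Proof.* We first decide which entry of each pair serves as $p$. Choose arbitrarily for the first pair. For the others, start with the smaller entry. Switching a pair then adds its width to $\sum p_k$.

By condition 2, each sorted width is at most $a/|\gamma|$ plus the sum of the preceding widths. By induction, the set of subset sums of the widths has no gap longer than $a/|\gamma|$. Condition 3 therefore allows a choice with

$$
\Big|\gamma\sum_kp_k-f'(1)\Big|\le a.
$$

This sum does not depend on where the pairs are placed.

Place the first pair at $b_1$, and pair $\pi(k)$ at $b_k$ for $k\ge2$. With $\beta=\gamma\sum p_k-U$, we have

$$
\gamma F_\theta(x)=u_1(b_1-x)_++\sum_{k\ge2}u_{\pi(k)}(x-b_k)_++\beta x+\text{constant}.
$$

The function $g(x)=f(x)-\beta x$ satisfies $|g'(1)-U|\le a$ and $|g'(0)|\le2a$. Apply Lemma 3.2 to $g$ on $b_2,\dots,b_n$, with $a'=2a+2\ell\|f''\|/n$ in place of $a$. This is allowed because $a'+\|g''\|\le3\le c_0V$.

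Here $\eta\le2\ell/n$, $\|f''\|\le V$ and $a'\eta\le a'^2/V+V\eta^2$. The error from Lemma 3.2 is therefore $O(a^2/V+V\ell^2/n^2)$. The first term of the network is at most $|u_1|b_1$ in absolute value, and $\alpha$ absorbs the constant. $\square$

We now prove the theorem. In steps a)–c), $n$ is large.

**a) Upper bounds for paired weights.** Write $W=(\pm\xi_i)$ with $\xi_1<\dots<\xi_n$. The $\xi_i$ have the same law as the locations. We may therefore assume that all gaps in the list $0,\xi_1,\dots,\xi_n,1$ are at most $\eta=2\ell/n$.

Take $\gamma=8/c_0$. Let $s$ be the largest index with $\xi_s-\xi_1\le\Delta/\gamma$. Then $\xi_n-\xi_{s+1}\ge1/2$. Among the gaps $\xi_{i+1}-\xi_i$ with $s<i<n$, choose the parity of $i$ that has the larger total length. This length is at least $1/4$. Form the following pairs:

- the first pair $\{\xi_1,-\xi_s\}$;
- $\{\xi_i,-\xi_{i-1}\}$ for $2\le i\le s$;
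- $\{\xi_i,-\xi_{i+1}\}$ and $\{\xi_{i+1},-\xi_i\}$ for $s<i<n$ of the chosen parity;
- $\{\xi_i,-\xi_i\}$ for any index left over.

Then $|u_1|\le\Delta$, $U=-u_1$ and $|U-\Delta|\le\gamma\eta$. Also $|u_i|\le\gamma\eta$ for $i\ge2$, and $\gamma/2\le V\le2\gamma$.

For $i\ge2$, the pair containing $+\xi_i$ has width within $\eta$ of $2\xi_i$. Sorting does not increase the maximum distance between two lists, so condition 2 holds with $a=5\gamma\eta$. Condition 3 holds because $\sum\xi_i\to\infty$. Removing the normalization of $f$, we obtain

$$
\widetilde E_n(f)\le C\big(\|f'\|+\|f''\|\big)\frac{\ell^2}{n^2}+|\Delta|\,b_1. \tag{17}
$$

Equidistant locations have $b_1=0$, and random ones have $b_1=O_P(1/n)$. This proves the upper bounds in the first two rows of the table.

For every continuous $f$ there is $g\in C^2$ with $\|f-g\|+n^{-2}\|g''\|\le C\omega_2(f,1/n)$ (DeVore and Lorentz, 1993, Chapter 6, §2). Apply (17) to $g$ and use $\|g'\|\le2\|g\|+\|g''\|$. This gives the last assertion of the theorem.

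**b) Upper bound for totally random weights, $\Delta=0$.** Use the pairs $\{w_{2i-1},w_{2i}\}$ and $\gamma=6/(c_0n)$. Since $\mathbb E|w_1+w_2|=2/3$, we have $V\to4/c_0$. The larger and smaller entries sum to $(\pm1/3+o_P(1))n$, and all widths are at most $2$.

Lemma 3.4 therefore applies with $a=\gamma(2+|S|)=O_P(n^{-1/2})$. It gives $\widetilde E_n(f)=O_P(1/n)$.

**c) Upper bound for totally random weights, $\Delta\ne0$.** Take $\gamma=\Delta/S$, so that the network has exactly the required change of slope. Fix $\delta>0$. The empirical distribution function of the weights has uniform error $O_P(n^{-1/2})$ (Dvoretzky, Kiefer and Wolfowitz, 1956). Together with the central limit theorem, this gives $K_1\ge1$ such that, with probability at least $1-\delta$,

$$
\frac{\sqrt n}{K_1}\le|S|\le K_1\sqrt n,\qquad\max_j\Big|w_{(j)}-1+\frac jn\Big|\le\frac{K_1}{\sqrt n}.
$$

Let $s=\lceil K\sqrt n\rceil$, with a constant $K\ge6K_1$. Cut $\{1,\dots,n\}$ into runs of length $s$. Let the involution $\iota$ exchange the first run with the second by translation, the third with the fourth, and so on. It fixes the remaining indices, of which there are fewer than $2s$.

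Let pair $i$ be $\{w_{(i)},w_{(2n+1-\iota(i))}\}$. Its sum is within $2K_1/\sqrt n$ of $(\iota(i)-i-1)/n$. In absolute value, this sum is at most $2K/\sqrt n$, and it is at least $K/(2\sqrt n)$ whenever $\iota(i)\ne i$. Hence

$$
\frac{\Delta K}{4K_1}\le V\le2\Delta KK_1,\qquad\max_i|u_i|=O(1/n),\qquad U-\Delta=-u_1 .
$$

Choose $K$ so that $V\ge3/c_0$. Pair $i$ has width $2(1-i/n)+O(n^{-1/2})$. The larger and smaller entries sum to $(\pm1/2+o(1))n$, while $1/|\gamma|=O(\sqrt n)$.

Lemma 3.4 now applies with $a=O(1/n)$. It gives $\widetilde E_n(f)=O(\ell^2/n^2)$, with a constant depending only on $f$ and $\delta$.

**d) Lower bounds from the locations.** There is an interval $I$ on which $|f''|\ge c>0$. Suppose that a subinterval of $I$ of length $\eta$ has no location in its interior. Every network is affine there, so a second difference gives $\widetilde E_n(f)\ge c\eta^2/16$. For equidistant locations, take $\eta=1/(n-1)$.

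For random locations, take of order $n/\log n$ disjoint subintervals of $I$, each of length $\eta=(\log n)/(2n)$. Each is empty with probability $(1+o(1))n^{-1/2}$, and these events are negatively correlated. By Chebyshev's inequality, one of them is empty with probability tending to one.

This proves the lower bounds in all entries of the table except the two entries $n^{-1}$.

**e) Lower bounds from the sum of the weights.** Taylor's formula gives

$$
|D_tf-\Delta t|\le\|f''\|t^2. \tag{18}
$$

Consider pairwise random weights and $\Delta\ne0$. Take $t=d_1\asymp1/n$. The equality case of (8) gives $D_tF_\theta=tS=0$ for every $\theta$. Therefore $4\widetilde E_n(f)\ge|\Delta|t-\|f''\|t^2$, which has order $1/n$.

Now consider totally random weights and $\Delta=0$. The target is nonconstant and $\|F_\theta\|\le2n$. Hence there is $c>0$ such that every network with error at most $c$ has $|\gamma|\ge c/n$.

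Given $\delta>0$, choose $K_1$ so that $|S|\ge\sqrt n/K_1$ with probability at least $1-\delta$. Let $0<\epsilon\le1/(2K_1)$, $s=\lceil\epsilon\sqrt n\rceil$ and $t=d_s$. By (2), $t=(1+o_P(1))\epsilon/(4\sqrt n)$. Applying (8) to $W$ or $-W$ gives

$$
|D_tF_\theta|\ge t\,(|S|-s+1)\ge\frac{t\sqrt n}{2K_1}.
$$

By (18), every network with error at most $c$ then satisfies

$$
4\|\alpha+\gamma F_\theta-f\|\ge\frac{ct}{2K_1\sqrt n}-\|f''\|t^2 .
$$

For a sufficiently small fixed $\epsilon$, the right side is at least a positive constant times $1/n$, with probability tending to one. This completes the proof. $\square$

## 4. Comparison with the reported experiments

We report no new experiments, but Theorem 2.4 bears on those of Cai, Chen and Qiao (2025, Section 4.3). They train the linear layer and find that pairwise random weights outperform totally random ones.

Their two targets are $-\sin(2\pi x)$ and the cubic Legendre polynomial on $[-1,1]$. Both are odd, so both have equal slopes at the endpoints. This is the case in which Theorem 2.4 favors pairing. For a target such as $x^2$, the theorem reverses the ranking of the optimal errors.

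Every entry of our table decays faster than the observed rate $n^{-1/2}$. That rate is therefore not an asymptotic limit of the model on smooth targets. It may reflect the training algorithm or the range of widths tested.

## 5. Discussion and future work

### 5.1. The role of the norm

The error floor is a statement about uniform approximation, the notion used in the original theorems. When $\Lambda_n$ is bounded, the error can be confined to the boundary layers. Indeed, omitting the shift $4\Lambda/\lambda$ in Section 3.4 leaves the error $\Phi_0+\Phi_1+o_P(1)$. This tends to zero in $L^p$ for $p<\infty$, and uniformly on compact subsets of $(0,1)$. We have not determined the exact $L^p$ rates.

### 5.2. Other initializations

Part 2 of Theorem 2.2 assumes that no single weight is comparable to $M_n$, and Theorem 2.3 assumes finite variance. Lemma 3.3 needs neither assumption, but a matching construction with a few dominant weights would require a further idea. Nonuniform distributions of the locations also remain to be treated.

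### 5.3. The algorithmic implementation

The permutations in our upper bounds are explicit. They come from sorting, greedy ordering and one pass over the blocks. It is open whether a gradient-guided method, such as that of Qiu and Suda (2020), can reach the rates of Theorem 2.4.

## 6. Conclusion

In one dimension, the accuracy of permutation training is limited by the sum of the weights, and $\Lambda$ measures the cost of absorbing that sum. This characterizes the universal initializations with bounded weights. It also shows that the paired weights in the theorem of Cai, Chen and Qiao without the linear layer cannot be replaced by independent uniform ones. With the linear layer, the rate for their equidistant initialization improves from $n^{-1/2}$ to the optimal $n^{-2}$. For random weights, whether pairing helps or hurts is decided by the slopes of the target at the two endpoints.
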